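# The dimension-free stability threshold of the mean-field second order ensemble Langevin method is γ = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second order ensemble Langevin method of Liu, Stuart and Wang is underdamped Langevin dynamics whose mass matrix is the current covariance of the positions. For Gaussian targets, its moment equations are linearly stable at the Gibbs measure for every damping $\gamma>0$. We determine how far this extends. We consider the mean-field model with exact gradients, for targets with finite fourth moment whose potentials are smooth and have bounded derivatives of order two and higher. The Gibbs measure is linearly stable for all such targets, in all dimensions, if and only if $\gamma\ge1/2$. For $\gamma<1/2$ the supremum of the growth rates is exactly $(\sqrt{\gamma^2+2}-3\gamma)/2$, and it is approached by explicit multimodal targets of increasing dimension. For each $\gamma<1/2$ the same family gives nonlinear instability and time-periodic solutions. Finally, we construct potentials in dimension three, with Hessian arbitrarily close to the identity, whose Gibbs measure is linearly unstable at all sufficiently small damping.

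**Keywords.** Sampling; ensemble method; second order Langevin equation; nonlinear Fokker-Planck equation; instability; Hopf bifurcation.

**AMS subject classifications.** 35Q84; 35B35; 60H10; 65C35.

## 1. Introduction

### 1.1. Set-Up

Let $\pi\propto e^{-\Phi}$ be a probability density on $\mathbb R^N$. To sample it, Liu, Stuart and Wang [15] proposed the mean-field dynamics

$$
dq=p\,dt,\qquad dp=-C\,\nabla\Phi(q)\,dt-\gamma p\,dt+\sqrt{2\gamma C}\,dW. \tag{1.1}
$$

Here $C=C(\rho_t)$ is the covariance of $q$ under the law $\rho_t$ of $(q,p)$. The Gibbs measure $\Pi=\pi\otimes\mathsf N(0,\operatorname{Cov}\pi)$ is stationary.

The dynamics is affine invariant, so $\gamma$ is a pure number that does not depend on the scale of the target. It therefore makes sense to ask which values of $\gamma$ are safe for all targets at once.

We call $\Phi$, or $\pi$, *admissible* if $\Phi$ is smooth, each of its derivatives of order at least two is bounded, and $\pi$ has finite fourth moment. Initial laws have finite second moments and $C(\rho_0)>0$. Picard iteration on the path $C(\cdot)$ then gives a unique solution, for as long as $C$ and $C^{-1}$ stay bounded. Define

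$$
\mathcal E(\rho)=\mathrm{KL}\big(\rho\,\big|\,\pi\otimes\mathsf N(0,C(\rho))\big),\qquad \lambda_*(\gamma)=\frac{\sqrt{\gamma^2+2}-3\gamma}{2}.
$$

The functional $\mathcal E$ vanishes only at $\Pi$, and it dominates the relative entropy of the position marginal with respect to $\pi$. The number $\lambda_*$ is the larger root of $(\lambda+\gamma)(\lambda+2\gamma)=\frac12$. It is positive exactly when $\gamma<\frac12$.

**Theorem 1.1.**

1. *For every admissible target, solutions of the linearization of (1.1) at $\Pi$ grow in $L^2(\Pi)$ at exponential rate at most $\max(\lambda_*,0)$. They are bounded if $\gamma\ge\frac12$. If $\gamma>\frac12$, then $\mathcal E$ is nonincreasing along every solution of (1.1) with $\mathcal E(\rho_0)<\frac12(\gamma-\frac12)^2$.*
2. *Let $0<\gamma<\frac12$. There are admissible targets, in high dimension, whose linearizations have real eigenvalues arbitrarily close to $\lambda_*$. There is an admissible target for which $\Pi$ is nonlinearly unstable. There is also one for which (1.1) has a time-periodic solution with nonconstant covariance.*
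3. *For every $\varepsilon>0$ there is an admissible $\Phi$ on $\mathbb R^3$, with $(1-\varepsilon)I\le\nabla^2\Phi\le(1+\varepsilon)I$, whose linearization has an eigenvalue with positive real part for all sufficiently small $\gamma>0$.*

With a fixed mass matrix, relative entropy decreases for every target and every damping. These instabilities are therefore caused entirely by the covariance feedback.

### 1.2. Literature Review

Ensemble preconditioning of Langevin dynamics was developed in [14, 3, 4]. For the first order mean-field model, relative entropy is a Lyapunov function. Its gradient structure is studied in [3, 1], and its particle approximation in [21]. Tan and Chen prove geometric ergodicity of the first order particle system [19]. They also prove affine invariant exponential convergence of the mean-field model, for targets with Lipschitz gradient that satisfy a log-Sobolev or Poincaré inequality [20]. Our examples satisfy these hypotheses, so the latter result has no analogue for (1.1) when $\gamma<\frac12$.

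The closest work is [15]. For Gaussian targets it shows that the Gibbs measure is a linearly stable equilibrium of the mean and covariance equations at every $\gamma>0$, with the best rate at $\gamma\approx1.83$. It leaves open convergence, and the role of $\gamma$, for other targets. Herty, Porretta and Visconti [9] analyze a different inertial ensemble method for linear inverse problems, where the unstable states are collapsed ensembles. We know of no earlier example in which the Gibbs measure of (1.1) is unstable. Periodic or oscillating solutions are known for other mean-field diffusions [18, 16].

Several of our tools are classical. The building block of our targets is a variant of Neal's funnel [17]. Dispersion functions, and instability through the collision of modes of opposite signature, are familiar from plasma physics; see [7]. The passage from linear to nonlinear instability follows Guo and Strauss [6]. We use degree theory for Hopf bifurcation as in [11], and an averaging argument of the type in [13].

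### 1.3. Our Contributions

1. We construct targets for which the linear response of the covariance has an explicit high-dimensional limit. They give instability at every $\gamma<\frac12$, at rates approaching $\lambda_*$.
2. We show, by short energy and entropy estimates, that no admissible target is unstable at larger damping or at a larger rate.
3. We prove nonlinear instability and construct periodic solutions at every $\gamma<\frac12$.
4. We show that linear stability at every damping is destroyed by arbitrarily small perturbations of a Gaussian Hessian in dimension three.

Section 2 derives the linearization, and Section 3 gives the upper bounds. Sections 4 and 5 contain the examples, and Section 6 concludes. Sections 3, 4 and 5 give the three parts of Theorem 1.1. Proofs are in the appendix, Section 7.

## 2. Linearization At The Gibbs Measure

By affine invariance we may take $\pi$ to have mean zero and covariance $I$. Unless stated otherwise, $\mathbb E$ is expectation under $\Pi$ and $\|\cdot\|$ is the norm of $L^2(\Pi)$. For matrices, $|\cdot|$ is the Frobenius norm. Constants $K$ may change from line to line. Set

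$$
A=p\cdot\nabla_q-\nabla\Phi\cdot\nabla_p,\qquad \nabla_p^*F=p\cdot F-\nabla_p\cdot F,
$$
$$
L=A-\gamma\nabla_p^*\nabla_p,\qquad L^*=-A-\gamma\nabla_p^*\nabla_p,\qquad R(\lambda)=(\lambda-L^*)^{-1}.
$$

We use three standard facts about dynamics with a fixed mass matrix.

- **(F1)** For $\gamma\ge0$, the closures of $L$ and $L^*$ from $C_c^\infty$ generate mutually adjoint Markov contraction semigroups on $L^2(\Pi)$. See [8, Section 5.2] for $\gamma>0$. For $\gamma=0$ this holds because the Hamiltonian flow is complete. In particular, $\|R(\lambda)\|\le1/\operatorname{Re}\lambda$ when $\operatorname{Re}\lambda>0$. By a cutoff, a smooth $f$ is in the domain of $L$ if $f,\nabla_pf,Lf\in L^2(\Pi)$.
- **(F2)** Suppose $\gamma>0$ and $\Phi-|q|^2/2$ is constant outside a compact set. Then $e^{tL^*}$ decays exponentially on mean-zero functions [10, 2]. On these functions $R(\lambda)$ is thus defined for $\operatorname{Re}\lambda\ge0$.
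- **(F3)** Freeze $C$ in (1.1) and put $v=C^{-1/2}p$. Let $s$ be the $v$-gradient of the log density of $\rho_t$ relative to $\pi\otimes\mathsf N(0,C)$. Over any time interval, the corresponding relative entropy decreases by at least $\gamma\int\mathbb E_{\rho_t}|s|^2dt$; see [22, 12].

For a symmetric matrix $S$, define

$$
k_S=\tfrac12(p^\top Sp-\operatorname{tr}S),\qquad k=k_I,\qquad Bg=\mathbb E\big[(qp^\top+pq^\top)g\big].
$$

Write $\rho=(1+h)\Pi$. To first order, $C=I+c$ with $c=\mathbb E[qq^\top h]$. The Fokker-Planck equation of (1.1) linearizes to

$$
\partial_th=L^*h-p\cdot c\nabla\Phi+2\gamma k_c=L^*(h-k_c).
$$

Since $\mathbb E[qq^\top k_S]=0$, the substitution $g=h-k_c$ is a bounded invertible map of $L^2(\Pi)$ that preserves $c$. Since $L(qq^\top)=qp^\top+pq^\top$, we have $\dot c=Bg$. The linearization is therefore equivalent to

$$
\partial_tg=\mathcal Lg:=L^*g-k_{Bg}. \tag{2.1}
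$$

The operator $\mathcal L$ is a bounded finite-rank perturbation of $L^*$. For $S\ne0$ and $\operatorname{Re}\lambda>0$, substitution gives

$$
BR(\lambda)k_S=-S\quad\Longrightarrow\quad \mathcal L\,R(\lambda)k_S=\lambda R(\lambda)k_S. \tag{2.2}
$$

**Remark 2.1.** For a Gaussian target,
$$BR(\lambda)k_S=\frac{2\lambda\,S}{(\lambda+\gamma)(\lambda^2+2\gamma\lambda+4)}.$$
The equation $BR(\lambda)k_S=-S$ then reduces to the cubic $\lambda^3+3\gamma\lambda^2+(2\gamma^2+6)\lambda+4\gamma=0$ found in [15].

## 3. Stability For All Admissible Targets

The following two bounds are proved in Subsections 7.1 and 7.2.

**Proposition 3.1.** *For every admissible target and every $\gamma>0$,*
$$\|e^{t\mathcal L}\|\le e^{t\max(\lambda_*(\gamma),0)}.$$

**Proposition 3.2.** *Let $\pi$ be admissible, and suppose that $\sqrt{2\mathcal E(\rho_0)}<\gamma-\frac12$. Then the solution of (1.1) is global and $\mathcal E(\rho_t)$ is nonincreasing.*

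The values $\gamma=1$, $1.83$ and $100$ used in [15] all lie in the stable range.

## 4. Funnel Targets

### 4.1. Construction

Increasing $C$ at fixed $p$ lowers the kinetic temperature $p^\top C^{-1}p/N$. If cooling makes the ensemble expand, then $C$ increases further. We arrange this by placing the target in funnels that narrow away from the origin. A constant force pulls particles outward, and at equilibrium it is balanced by the thermal pressure on the walls.

Fix a compact interval $\mathcal K\subset(0,\infty)$ and let $\kappa\in\mathcal K$. Let $n$ be large and even, and set $N=n+1$ and $a=1/(2\sqrt n)$. For $(x,y)\in\mathbb R\times\mathbb R^n$, put

$$
\Psi(x,y)=\tfrac12\kappa x^2-nax+\Theta,\qquad \Theta=|e^{ax}y|^n. \tag{4.1}
$$

Under the law proportional to $e^{-\Psi}$, we have $x\sim\mathsf N(0,1/\kappa)$, and $\Theta$ is an independent standard exponential variable. This follows by changing variables from $y$ to $e^{ax}y$. Hence each moment of $|(x,y)|$ is bounded uniformly in $n$ and $\kappa$.

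Take a smooth nonincreasing $\zeta$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define a cutoff $\chi$ and a probability density $\nu$ by

$$
\chi=\zeta\big(n^{-1/4}|(x,y)|\big),\qquad \nu\propto\zeta\big(\tfrac12n^{-1/4}|(x,y)|\big)e^{-\Psi}.
$$

Choose $d=\sqrt n+O(1)$ so that $\mathbb E_\nu[(d+x)^2+|y|^2]=N$. For each $i\le N$ and each sign, place a copy of $\nu$ in $\mathbb R^N$ through the coordinates

$$x=\pm q_i-d,\qquad y=(q_j)_{j\ne i}.$$

For large $n$ the $2N$ copies have disjoint supports. Let $\bar\nu$ be their average, and set

$$
\pi_{n,\kappa}=(1-\eta_n)\bar\nu+\eta_n\mathsf N(0,I), \tag{4.2}
$$

where $\eta_n>0$ will be chosen small and independent of $\kappa$.

This target is invariant under signed permutations of the coordinates, so it has mean zero and covariance exactly $I$. Its potential is smooth and equals $|q|^2/2$ plus a constant outside a compact set. In particular it is admissible and (F2) applies.

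**Remark 4.1.** After adding a constant, the potential has the form $\frac12\mathcal G(q)^2+\frac12|q|^2$ with $\mathcal G$ smooth and bounded. Thus (4.2) is the posterior of an inverse problem with a standard Gaussian prior and one scalar observation.

### 4.2. The Sharp Growth Rate

Call a function of $(q,p)$ *symmetric* if it is invariant under simultaneous signed permutations of $q$ and $p$. For symmetric $g$, the matrix $Bg$ is a multiple of $I$. Hence $I+BR(\lambda)k=\mathcal D(\lambda)I$, where

$$
\mathcal D(\lambda)=1+\frac2N\,\mathbb E\big[q\cdot p\;R(\lambda)k\big].
$$

Our main computation identifies the limit of this function.

**Proposition 4.2.** *Fix $\gamma>0$ and $\mathcal K$, and put*
$$P_\pm(\lambda)=(\lambda^2+\gamma\lambda+\kappa)(\lambda+2\gamma)\pm\lambda/2.$$
*The weights $\eta_n$ can be chosen so that, for the targets (4.2),*
$$\mathcal D(\lambda)\longrightarrow P_-(\lambda)/P_+(\lambda)\qquad\text{as }n\to\infty.$$
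*For every $\varepsilon>0$, the convergence is uniform over $\kappa\in\mathcal K$, $\operatorname{Re}\lambda\ge0$ and $|\lambda|\ge\varepsilon$.*

At $\kappa=0$, the number $\lambda_*$ is a root of $P_-$. This shows that Proposition 3.1 is sharp.

**Proposition 4.3.** *Let $0<\gamma<\frac12$ and $0<\lambda_1<\lambda_*(\gamma)$. For some target (4.2), the operator $\mathcal L$ has a real eigenvalue $\lambda_0\in(\lambda_1,\lambda_*]$, with eigenfunction $R(\lambda_0)k$.*

### 4.3. Nonlinear Instability And Periodic Solutions

**Proposition 4.4.** *Let $0<\gamma<\frac12$. There are a target (4.2) and constants $c,K>0$ such that, for every small $\delta>0$, some solution of (1.1) satisfies*
$$\mathcal E(\rho_0)\le K\delta^2,\qquad |C(\rho_0)-I|\le K\delta,$$
*and, at some time $t\le K\log(1/\delta)$,*
$$|C(\rho_t)-I|\ge c,\qquad \|\operatorname{Law}(q_t)-\pi\|_{TV}\ge c.$$

**Proposition 4.5.** *Let $0<\gamma<\frac12$ and $\varepsilon>0$. For some target (4.2), equation (1.1) has a solution whose law is periodic in time and whose covariance is not constant. Its period is within $\varepsilon$ of $2\pi/\sqrt{1-4\gamma^2}$, and $\sup_t\mathcal E(\rho_t)\le\varepsilon$.*

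These four propositions are proved in Subsections 7.3 to 7.6.

## 5. Nearly Gaussian Targets

Neither high dimension nor multimodality is needed for instability at weak damping.

**Proposition 5.1.** *For every $\varepsilon>0$ there are an admissible $\Phi$ on $\mathbb R^3$, with $(1-\varepsilon)I\le\nabla^2\Phi\le(1+\varepsilon)I$, and constants $c,\gamma_0>0$ with the following property. For all $0<\gamma<\gamma_0$, the operator $\mathcal L$ has an eigenvalue with real part at least $c$.*

The mechanism here is resonance. By Remark 2.1, the undamped covariance of a Gaussian oscillates with frequency $\sqrt6$, whereas single particles have frequency $1$. We detune one coordinate so that an integer combination of particle frequencies equals $\sqrt6$. We then add a weak coupling that amplifies the covariance oscillation. The proof is in Subsection 7.7.

## 6. Conclusions

The value $\frac12$ is the least damping at which the Gibbs measure of (1.1) is linearly stable for all admissible targets in all dimensions. Below it, the worst growth rate is $\lambda_*(\gamma)$, and convergence can fail from initial laws close to equilibrium.

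We have not determined the threshold in a fixed dimension or within the log-concave class. For strongly log-concave targets in dimension three, our results place it in $(0,\frac12]$. Proposition 5.1 concerns only the linearization, and nonlinear stability at $\gamma=\frac12$ is not settled here. We have also not treated finite ensembles or the derivative-free approximation of [15].

## 7. Appendix

Throughout, $g=\sum_jg_j$ denotes the decomposition of $g$ by Hermite degree in $p$. Thus $g_0=\mathbb E[g|q]$ and $\|\nabla_pg\|^2=\sum_jj\|g_j\|^2$.

### 7.1. Proof of Proposition 3.1

The functions $q_ip_j$ are orthonormal and have degree one, so $|Bg|\le2\|g_1\|$. The function $k_S$ has degree two and norm $|S|/\sqrt2$. The numbers $\lambda_*+\gamma$ and $\lambda_*+2\gamma$ are positive, with product $\frac12$. Therefore

$$
|\langle k_{Bg},g\rangle|\le\sqrt2\,\|g_1\|\|g_2\|\le(\lambda_*+\gamma)\|g_1\|^2+(\lambda_*+2\gamma)\|g_2\|^2,
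$$

and so

$$
|\langle k_{Bg},g\rangle|\le\gamma\|\nabla_pg\|^2+\max(\lambda_*(\gamma),0)\,\|g\|^2. \tag{7.1}
$$

By (F1), $\operatorname{Re}\langle g,L^*g\rangle=-\gamma\|\nabla_pg\|^2$ on the domain of $L^*$. Hence $\operatorname{Re}\langle g,\mathcal Lg\rangle\le\max(\lambda_*,0)\|g\|^2$, which gives the claim. ∎

### 7.2. Proof of Proposition 3.2

In this proof, expectations are under the current law. Put

$$
\tilde q=C^{-1/2}(q-\mathbb Eq),\quad v=C^{-1/2}p,\quad Z=\mathbb E[\tilde qv^\top],\quad Y=\mathbb E[vv^\top],\quad \Sigma=Y-Z^\top Z.
$$

The vector $w=v-Z^\top\tilde q$ satisfies $\mathbb E[w\tilde q^\top]=0$ and $\mathbb E[ww^\top]=\Sigma$. For the score $s$ in (F3), integration by parts gives $\mathbb E[s\tilde q^\top]=Z^\top$ and $\mathbb E[sw^\top]=\Sigma-I$. Let $\sigma_i$ be the eigenvalues of $\Sigma$. By Bessel's inequality,

$$
\mathbb E|s|^2\ge J:=|Z|^2+\sum_id_i^2,\qquad d_i=|\sigma_i^{1/2}-\sigma_i^{-1/2}|.
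$$

On a compact interval of existence, $C(t)$ is continuously differentiable and $C^{-1/2}\dot CC^{-1/2}=Z+Z^\top$. Replace $C(t)$ in (1.1) by its piecewise constant approximation with step $h$. The resulting process converges in mean square to the true one, uniformly in time.

Apply (F3) on each step. At the end of a step, changing the reference covariance from $C$ to $C'$ changes the relative entropy by

$$
\tfrac12\mathbb E\big[p^\top(C'^{-1}-C^{-1})p\big]+\tfrac12\log\det(C'C^{-1})=-h\operatorname{tr}\big(Z(Y-I)\big)+o(h).
$$

Sum over the steps and let $h\to0$. Lower semicontinuity of entropy and Fatou's lemma give

$$
\mathcal E(\rho_t)+\gamma\int_0^tJ\le\mathcal E(\rho_0)-\int_0^t\operatorname{tr}\big(Z(Y-I)\big).
$$

We have $|\sigma_i-1|=d_i\sigma_i^{1/2}\le d_i+d_i^2$. Working in an eigenbasis of $\Sigma$, we obtain

$$
|\operatorname{tr}(Z(Y-I))|\le|Z|^3+\sum_i|Z_{ii}|(d_i+d_i^2)\le\big(\tfrac12+|Z|\big)J.
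$$

Thus $\mathcal E(\rho_t)\le\mathcal E(\rho_0)$ as long as $|Z|\le\gamma-\frac12$.

A law with mean $m$ has relative entropy at least $|m|^2/2$ with respect to $\mathsf N(0,I)$. Bessel's inequality and the chain rule for entropy therefore give

$$|Z|^2\le\mathbb E\big|\mathbb E[v|q]\big|^2\le2\mathcal E.$$

By continuity of $Z$, the bound $|Z|\le\sqrt{2\mathcal E(\rho_0)}<\gamma-\frac12$ persists. Since $-2|Z|C\le\dot C\le2|Z|C$, the solution is global. Restarting the argument at any time gives monotonicity. ∎

### 7.3. Proof of Proposition 4.2

Constants in this proof depend only on $\gamma$, $\mathcal K$ and $\varepsilon$.

*Step 1: a priori bounds.* Put $g=n^{-1/2}R(\lambda)k$ and write $[f]=\mathbb E[fg]$. Since $\|k\|^2=N/2\le n$,

$$\gamma\|\nabla_pg\|^2\le\operatorname{Re}\langle g,(\lambda-L^*)g\rangle\le\|g_2\|\le\|\nabla_pg\|.$$

Hence $\|g-g_0\|\le1/\gamma$. For $f$ in the domain of $L$,

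$$
\lambda[f]=[Lf]+n^{-1/2}\mathbb E[fk]. \tag{7.2}
$$

When $f$ depends only on $q$, this reads $\lambda[f]=[p\cdot\nabla f]$. Splitting $f=(f-f_0)+f_0$ gives

$$
|[f]|\le K\big(\|f-f_0\|+\|\nabla f_0\|\big). \tag{7.3}
$$

This bound does not involve the mixing time of the target.

*Step 2: identities in one funnel.* Let $(u,w)$ be the momenta of $(x,y)$. Let $L_\Psi$ and $\mathbb E_\Psi$ be the generator and Gibbs expectation for (4.1). We have $\partial_x\Psi=\kappa x+na(\Theta-1)$ and $y\cdot\nabla_y\Psi=n\Theta$. Direct computation gives

$$
\begin{aligned}
L_\Psi x&=u,\\
L_\Psi(u-a\,y\cdot w)&=-\kappa x-a(|w|^2-n)-\gamma(u-a\,y\cdot w),\\
L_\Psi(k+\Theta-1)&=(na-\kappa x)u-2\gamma k,\\
L_\Psi(y\cdot w)&=(|w|^2-n)-n(\Theta-1)-\gamma\,y\cdot w.
\end{aligned}\tag{7.4}
$$

*Step 3: gluing.* For $f$ written in funnel coordinates, define $\chi f$ by the same formula on all $2N$ copies and by zero elsewhere. Write $\{f\}=[\chi f]$. For each of the four functions to which $L_\Psi$ is applied in (7.4),

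$$
L(\chi f)-\chi L_\Psi f=f\,p\cdot\nabla\chi-\chi\nabla(\Phi-\Psi)\cdot\nabla_pf.
$$

Fix $n$ and let $\eta_n\to0$. On each copy of $\operatorname{supp}\chi$, the target converges with all derivatives to a positive multiple of $e^{-\Psi}$, uniformly in $\kappa$. So the last term tends to zero in the seminorm on the right of (7.3).

The term $f\,p\cdot\nabla\chi$ is supported where $|(x,y)|\ge n^{1/4}$. Under $\mathbb E_\Psi$, this set has probability $O(n^{-j})$ for every $j$. Each fixed moment of $f$ and $\nabla f$ grows at most polynomially in $n$, since $|\nabla_y\Theta|=ne^{ax}\Theta^{1-1/n}$. By Hölder's inequality, this term has seminorm $O(n^{-1})$ once $\eta_n$ is small enough.

The same reasoning gives $\mathbb E[\chi fk]=\mathbb E_\Psi[fk]+O(n^{-1})$ and $\|(1-\chi)q\cdot p\|=O(n^{-1})$. Fix such an $\eta_n$. Then (7.2) becomes

$$
\lambda\{f\}=\{L_\Psi f\}+n^{-1/2}\mathbb E_\Psi[fk]+O(n^{-1}). \tag{7.5}
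$$

For $\eta_n$ small, (7.3) also gives $|\{f\}|\le K(\mathbb E_\Psi f^2)^{1/2}$ whenever $f_0=0$. In particular $\{u\}$, $\{y\cdot w\}$, $\{xu\}$, $\{u^2-1\}$ and $n^{-1/2}\{k\}$ are $O(1)$.

*Step 4: closure.* Define

$$m_1=\{x\},\quad m_2=\{u-a\,y\cdot w\},\quad m_3=n^{-1/2}\{k\},\quad m_4=n^{-1/2}\{\Theta-1\}.$$

Insert (7.4) into (7.5), using $|w|^2-n=2k-(u^2-1)$ and $\mathbb E_\Psi k^2=N/2$. This gives

$$
\begin{aligned}
\lambda m_1&=m_2+O(n^{-1/2}),\\
(\lambda+\gamma)m_2&=-\kappa m_1-m_3+O(n^{-1/2}),\\
(\lambda+2\gamma)m_3+\lambda m_4&=\tfrac12m_2+\tfrac12+O(n^{-1/2}),\\
m_4&=O(n^{-1}+|\lambda|n^{-3/2}).
\end{aligned}
$$

On each copy $q\cdot p=(d+x)u+y\cdot w$. Hence $[q\cdot p]=\sqrt n\,m_2+O(1)$, and

$$\mathcal D(\lambda)=1+2m_2+O(n^{-1/2}).$$

The polynomial $P_+=\lambda^3+3\gamma\lambda^2+(2\gamma^2+\kappa+\frac12)\lambda+2\gamma\kappa$ has no root with $\operatorname{Re}\lambda\ge0$, by the Routh-Hurwitz criterion. For $\varepsilon\le|\lambda|\le M$, solving the linear system gives $2m_2\to-\lambda/P_+$ uniformly. Thus $\mathcal D\to1-\lambda/P_+=P_-/P_+$ there.

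For $|\lambda|\ge M$, the first two equations give $m_2=O(1/M)$. So both $\mathcal D$ and $P_-/P_+$ are within $O(M^{-1}+n^{-1/2})$ of $1$. Since $M$ is arbitrary, the convergence is uniform. ∎

### 7.4. Proof of Proposition 4.3

We have $(\lambda_1+\gamma)(\lambda_1+2\gamma)<\frac12$, so $P_-(\lambda_1)<0$ for small $\kappa>0$. By Proposition 4.2, $\mathcal D(\lambda_1)<0$ for large $n$. On $(0,\infty)$ the function $\mathcal D$ is real and continuous, and it tends to $1$ at infinity. It therefore has a root $\lambda_0>\lambda_1$. By (2.2) this root is an eigenvalue, and Proposition 3.1 gives $\lambda_0\le\lambda_*$. ∎

### 7.5. Proof of Proposition 4.4

*Step 1: a rescaled equation.* For small, real, symmetric $g$ of mean zero, put

$$\ell(g)=\tfrac12\log\big(1+N^{-1}\mathbb E[|q|^2g]\big),\qquad b(g)=N^{-1}\mathbb E[q\cdot p\,g].$$

Consider

$$
\partial_\tau g=-Ag-\gamma e^{-\ell}\nabla_p^*\nabla_pg-e^{-2\ell}b\,\nabla_p^*\big(p(1+g)\big). \tag{7.6}
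$$

Since $\nabla_p^*p=2k$ and $Bg=2bI$, this is

$$
\partial_\tau g=L^*g+\nabla_p^*\big(-b(g)p+Q(g)\big)=\mathcal Lg+\nabla_p^*Q(g), \tag{7.7}
$$

where

$$Q(g)=\gamma(1-e^{-\ell})\nabla_pg+(1-e^{-2\ell})b\,p-e^{-2\ell}b\,pg.$$

On a time interval, let $X$ be the space of continuous paths of real, symmetric, mean-zero functions with

$$\|g\|_X^2=\sup\|g\|^2+\int\big(\|g\|^2+\|\nabla_pg\|^2\big)<\infty.$$

Gaussian integration by parts gives $\|pg\|\le K(\|g\|+\|\nabla_pg\|)$. Hence, for $g,g'$ small in $X$,

$$
\Big(\int\|Q(g)-Q(g')\|^2\Big)^{1/2}\le K\big(\|g\|_X+\|g'\|_X\big)\|g-g'\|_X. \tag{7.8}
$$

Here $K$ depends on the target but not on the interval.

*Step 2: return to (1.1).* Let $g\in X$ be a small distributional solution of (7.6), and regard $\ell$ and $b$ as given continuous functions of $\tau$. Then $(1+g)\Pi$ solves the linear Fokker-Planck equation of

$$
dq=v\,d\tau,\qquad dv=-\nabla\Phi\,d\tau-(\gamma e^{-\ell}+e^{-2\ell}b)v\,d\tau+\sqrt{2\gamma e^{-\ell}}\,dW. \tag{7.9}
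$$

The backward Kolmogorov solutions with $C_c^\infty$ terminal data have bounded spatial derivatives. After a cutoff they may be used as test functions, because the drift grows linearly. This shows that the signed measure $(1+g)\Pi$ evolves by the transition kernels of (7.9).

If $1+g(0)\ge0$, it is therefore the law of (7.9). By symmetry its position covariance is $e^{2\ell}I$. Differentiating the second moment of $q$ gives $d\ell/d\tau=e^{-2\ell}b$. The substitutions $p=e^\ell v$ and $dt=e^{-\ell}d\tau$ now turn (7.9) into (1.1). Along this solution,

$$\mathcal E=\mathbb E[(1+g)\log(1+g)]\le\|g\|^2. \tag{7.10}$$

*Step 3: a growing solution.* Take a target from Proposition 4.3 with $2\lambda_0>\lambda_*$. Choose $\sigma\in(0,\gamma/2)$ so small that $\Lambda:=\lambda_*(\gamma-2\sigma)<2\lambda_0$.

Consider $\partial_\tau r=\mathcal Lr+\nabla_p^*F$ with $r(0)=0$. Using (7.1) with $\gamma-2\sigma$ in place of $\gamma$, we get

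$$
\tfrac12\tfrac{d}{d\tau}\|r\|^2+\sigma\|\nabla_pr\|^2\le\Lambda\|r\|^2+\|F\|^2/(4\sigma).
$$

By approximation from smooth $F$, this defines a solution for every square integrable $F$, with

$$\|r\|_{X[0,\tau]}^2\le K\int_0^\tau e^{2\Lambda(\tau-s)}\|F(s)\|^2ds.$$

Put $\epsilon(\tau)=\delta e^{\lambda_0\tau}$, and define $T$ by $\epsilon(T)=\epsilon_0$. Since $\Lambda<2\lambda_0$, integration by parts in $s$ gives

$$
\sup_{\tau\le T}\frac{\|r\|_{X[0,\tau]}}{\epsilon(\tau)^2}\le K\sup_{\tau\le T}\frac{(\int_0^\tau\|F\|^2)^{1/2}}{\epsilon(\tau)^2}. \tag{7.11}
$$

Let $g_*=R(\lambda_0)k$. Consider the map sending $r$ to the solution with $F=Q(\epsilon g_*+r)$. By (7.8) and (7.11), it is a contraction on a ball of fixed radius for the norm on the left of (7.11), provided $\epsilon_0$ is small. The choice of $\epsilon_0$ does not depend on $\delta$. We obtain a solution of (7.6) on $[0,T]$ with

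$$g(0)=\delta g_*,\qquad \|g(\tau)-\epsilon(\tau)g_*\|\le K\epsilon(\tau)^2.$$

*Step 4: conclusion.* The operator $\lambda_0R(\lambda_0)$ is Markov and $k\ge-N/2$, so $g_*\ge-N/(2\lambda_0)$. Thus $1+g(0)\ge0$ for small $\delta$, and Step 2 applies.

Moreover,
$$\lambda_0\mathbb E[|q|^2g_*]=2\mathbb E[q\cdot p\,g_*]=-N.$$
The covariance is therefore $(1-\delta/\lambda_0)I$ initially, and $(1-\epsilon_0/\lambda_0+O(\epsilon_0^2))I$ at $\tau=T$. The corresponding time $t$ is at most $2T$. The initial entropy bound follows from (7.10).

Finally, at $\tau=T$,
$$|\mathbb E[|q|^2g]|\le M^2\,\mathbb E|g_0|+\big\||q|^2\mathbf 1_{|q|>M}\big\|\,\|g\|.$$
Taking $M$ large, independently of $\delta$, bounds $\mathbb E|g_0|$ from below. This is the total variation bound. ∎

### 7.6. Proof of Proposition 4.5

*Step 1: parameters.* We have

$$P_-(i\omega)=\gamma(2\kappa-3\omega^2)+i\omega\big(2\gamma^2+\kappa-\tfrac12-\omega^2\big).$$

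As a function of $(\omega,\kappa)\in(0,\infty)^2$, this has exactly one zero, namely

$$\omega_0=\sqrt{1-4\gamma^2},\qquad \kappa_0=\tfrac32\omega_0^2.$$

The Jacobian there is nonzero. Let $\mathcal U$ be a small closed disc about this point. By Proposition 4.2, we may fix $n$ so large that:

- $\mathcal D(i\omega)$ does not vanish on $\partial\mathcal U$ and has winding number $\pm1$ there;
- $|\mathcal D(ij\omega)|$ is bounded away from zero on $\mathcal U$, uniformly over integers $|j|\ge2$.

Also $\mathcal D(0)=1$, because $2q\cdot p=L|q|^2$ and $\mathbb E[|q|^2k]=0$.

*Step 2: the periodic linear problem.* Let $F$ be square integrable and $2\pi$-periodic in $s$. The equation

$$\omega\partial_sg=L^*g+\nabla_p^*F$$

has a unique periodic mean-zero solution $g=\mathcal SF$. To obtain it, solve with zero initial data by the energy estimate. Then correct the initial value using the Neumann series for $(I-e^{2\pi L^*/\omega})^{-1}$, which converges by (F2).

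To compare different $\kappa$, identify $L^2(\Pi)$ with $L^2(dq\,dp)$ through $g\mapsto g\Pi^{1/2}$. Under this identification $\nabla_p$ and $\nabla_p^*$ do not depend on $\kappa$. Changing $\kappa$ to $\kappa'$ changes $A$ by a first order operator in $p$ whose coefficients are uniformly $O(|\kappa-\kappa'|)$.

By the energy estimate, the finite-time solution operators are thus norm continuous in $\kappa$. They are strongly continuous in $\omega$, by density of smooth data. Norm continuity makes the decay in (F2) uniform on $\mathcal U$. Hence $\mathcal S$ is uniformly bounded from $L^2$ to $X$, and strongly continuous on $\mathcal U$.

*Step 3: reduction to one equation.* Fix a small $r>0$. For small periodic $g\in X$, let $h_j$ be the Fourier coefficients of the scalar function $b(\mathcal SQ(g))$. Define

$$
\beta(s)=2r\cos s+\sum_{j\ne\pm1}\frac{h_j\,e^{ijs}}{\mathcal D(ij\omega)},\qquad \mathcal T(g)=\mathcal S\big(-\beta p+Q(g)\big).
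$$

By (7.8) and Step 1, $\mathcal T$ is a contraction on a ball of radius $Kr$ in $X$, uniformly on $\mathcal U$. Its fixed point $g$ depends continuously on $(\omega,\kappa)$, and $h_1=O(r^2)$.

The $j$th Fourier coefficient of $\mathcal S(-\beta p)$ is $-2\beta_jR(ij\omega)k$. Therefore

$$b(g)_j-\beta_j=h_j-\mathcal D(ij\omega)\beta_j.$$

This vanishes for $j\ne\pm1$ by construction. For $j=\pm1$ it vanishes precisely when $\mathcal D(i\omega)-h_1/r=0$. For small $r$, the left side of this equation is continuous on $\mathcal U$ and has winding number $\pm1$ on the boundary. So it has a zero.

At that zero $\beta=b(g)$, and $g$ is a periodic solution of (7.7) in $\tau=s/\omega$. Its first Fourier coefficient satisfies $b(g)_1=r\ne0$.

*Step 4: positivity.* The signed measure $\mu=(1+g(0))\Pi$ has mass one and is invariant under the one-period kernel of (7.9). Since $\nabla\Phi-q$ is bounded, Girsanov's theorem shows that each transition probability is equivalent to a nondegenerate Gaussian.

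If both the positive and negative parts of $\mu$ were nonzero, their images would overlap. The kernel would then strictly reduce the total variation norm of $\mu$, contradicting invariance. Thus $\mu\ge0$.

Step 2 of Subsection 7.5 now gives a periodic solution of (1.1). Its covariance is nonconstant because $d\ell/d\tau=e^{-2\ell}b\not\equiv0$. Its period is $2\pi/\omega+O(r)$, and $\mathcal E=O(r^2)$ by (7.10). Taking $\mathcal U$, and then $r$, small completes the proof. ∎

### 7.7. Proof of Proposition 5.1

Write $q=(x,y_1,y_2)$, $p=(u,v_1,v_2)$ and $\omega=\sqrt6$.

*Step 1: detuning one coordinate.* Take a smooth even $U$ that vanishes on $[-1,1]$. Require $U''$ to be nondecreasing on $[0,\infty)$, positive on $(1,\infty)$, and equal to $1$ on $[2,\infty)$. Then $U'(x)/x$ is strictly increasing for $x>1$.

Let $\sigma_t^2$ be the variance of the density proportional to $e^{-x^2/2-tU}$. Integration by parts gives $\sigma_t^2=1-t\,\mathbb E[xU']<1$ for $t>0$. Also $\sigma_t$ is continuous and $\sigma_0=1$. We may therefore choose an arbitrarily small $t>0$, and a large even $m$, such that

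$$\sigma_t=\Omega:=\frac{m+\omega}{m+3}.$$

Put $\varphi(x)=\Omega^2x^2/2+tU(\Omega x)$. The density proportional to $e^{-\varphi}$ has variance one, and $|\varphi''-1|\le\varepsilon/2$ if $t$ is small.

Orbits of $\ddot x=-\varphi'(x)$ with amplitude $r<1/\Omega$ are harmonic, with frequency $\Omega$. We call their union the *core*. For larger $r$ the frequency $\Omega(r)$ is strictly increasing. Indeed, the period is

$$4\int_0^1\Big(2\int_s^1\xi\,\frac{\varphi'(r\xi)}{r\xi}\,d\xi\Big)^{-1/2}ds,$$

and $\varphi'(x)/x$ is nondecreasing for $x>0$, strictly so beyond $1/\Omega$.

Let $\Phi_0=\varphi(x)+|y|^2/2$. In amplitude and angle variables its Liouville operator is

$$A_0=\Omega(r)\partial_\theta+\partial_{\theta_1}+\partial_{\theta_2}.$$

Here $y_i=r_i\cos\theta_i$ and $v_i=-r_i\sin\theta_i$, and $x=r\cos\theta$ in the core.

Let $\mathcal P$ be the orthogonal projection onto $\ker(A_0+i\omega)$. A Fourier mode $(l,l_1,l_2)$ of a function in this kernel is supported where $l\Omega(r)+l_1+l_2=-\omega$. This forces $l\ne0$, so outside the core it holds only on a null set. In the core, irrationality of $\omega$ forces

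$$l=-(m+3),\qquad l_1+l_2=m. \tag{7.12}$$

Since $m+3$ is odd, all functions in the kernel are odd under $(x,u)\mapsto(-x,-u)$. Smooth compactly supported functions are dense in the kernel.

*Step 2: the coupling.* Take an odd $\psi\in C_c^\infty(\mathbb R)$ equal to $x^{m+3}$ on $[-1/\Omega,1/\Omega]$. Take an even $W\in C_c^\infty(\mathbb R)$, to be chosen in Step 4. Set

$$\Phi_\delta=\Phi_0+\delta V,\qquad V=\psi(x)\big(W(y_1)+W(y_2)\big).$$

For small $\delta>0$ this potential is admissible and satisfies the Hessian bound. Write $\mathbb E_\delta$ for expectation under $\pi_\delta\otimes\mathsf N(0,I)$. The density of this measure relative to its value at $\delta=0$ tends uniformly to one.

By symmetry the covariance of $\pi_\delta$ is diagonal. The standard deviations $s_i$ are even in $\delta$, so $s_i=1+O(\delta^2)$. After normalizing the target, its operator $A$, written in the original position coordinates, is

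$$A_\delta=\sum_is_i\big(p_i\partial_{q_i}-\partial_i\Phi_\delta\,\partial_{p_i}\big)=A_0+\delta A_1^\delta.$$

On smooth functions with polynomially bounded derivatives, $A_1^\delta$ converges in $L^2$ to $A_1=-\nabla V\cdot\nabla_p$. The operator $A_1$ reverses parity in $(x,u)$.

Let $S=\operatorname{diag}(0,1,-1)$, $f=y_1^2-y_2^2$ and $h=y_1v_1-y_2v_2$. The function $R(\lambda)k_S$ is even under each reflection $(y_i,v_i)\mapsto(-y_i,-v_i)$, and odd under exchange of the indices $1$ and $2$. Consequently

$$S+BR(\lambda)k_S=\mathcal D_{\delta,\gamma}(\lambda)S,\qquad \mathcal D_{\delta,\gamma}(\lambda)=1+s^{-1}\mathbb E_\delta[h\,R(\lambda)k_S],$$

where $s$ is the standard deviation of $y_1$. By (2.2), it suffices to find a root of $\mathcal D_{\delta,\gamma}$ in the open right half-plane.

*Step 3: expansion at zero damping.* Take $\gamma=0$ and $\lambda=i\omega+\delta\mu$ with $\operatorname{Re}\mu>0$. Then $R=(\lambda+A_\delta)^{-1}$ and $\|\delta R\|\le1/\operatorname{Re}\mu$.

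We have $A_0f=2h$, $A_0h=2k_S-f$ and $A_0k_S=-h$. Hence

$$F=\frac{f+\lambda h+(\lambda^2+2)k_S}{\lambda(\lambda^2+4)},\qquad G=\frac{-f+\lambda h+2k_S}{\lambda^2+4}$$

solve $(\lambda+A_0)F=k_S$ and $(\lambda-A_0)G=h$. Antisymmetry of $A_\delta$ gives the exact identity

$$
\mathbb E_\delta[hRk_S]=\mathbb E_\delta[hF]-\delta\,\mathbb E_\delta[G\,A_1^\delta F]-\delta\,\mathbb E_\delta\big[(A_1^\delta G)\;\delta RA_1^\delta F\big]. \tag{7.13}
$$

The first term is $2s^2/(\lambda^2+4)$. The second is $o(\delta)$, by parity.

For the third, let $F_0,G_0$ be the values of $F,G$ at $\lambda=i\omega$. We claim that $z_\delta=\delta RA_1^\delta F$ converges weakly to $\mu^{-1}\mathcal PA_1F_0$. The family is bounded, so let $z$ be a weak limit point. For $\phi\in C_c^\infty$,

$$
\mathbb E_\delta\big[\big((i\omega-A_0)\phi+\delta(\mu-A_1^\delta)\phi\big)z_\delta\big]=\delta\,\mathbb E_\delta[\phi\,A_1^\delta F].
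$$

Letting $\delta\to0$ shows that $z\in\ker(A_0+i\omega)$.

Now take $\phi$ with $A_0\phi=i\omega\phi$, and divide by $\delta$ before passing to the limit. This gives

$$\mu\,\mathbb E_0[\phi z]-\mathbb E_0[(A_1\phi)z]=\mathbb E_0[\phi A_1F_0].$$

The middle term vanishes, because $z$ is odd and $A_1\phi$ is even. The complex conjugates of these $\phi$ are dense in $\ker(A_0+i\omega)$, which proves the claim.

Since $1+2/(\lambda^2+4)=-i\omega\delta\mu+O(\delta^2)$, we conclude that

$$
\delta^{-1}\mathcal D_{\delta,0}(i\omega+\delta\mu)\longrightarrow-i\omega\mu-\mu^{-1}\mathbb E_0\big[(A_1G_0)\,\mathcal PA_1F_0\big]. \tag{7.14}
$$

By (7.13), the left side is analytic and locally bounded in $\operatorname{Re}\mu>0$, uniformly in small $\delta$. The convergence is therefore locally uniform.

*Step 4: the sign.* Put

$$\alpha=\psi(x)\big(y_1W'(y_1)-y_2W'(y_2)\big),\qquad \beta=\psi(x)\big(v_1W'(y_1)-v_2W'(y_2)\big).$$

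Then $A_1f=0$, $A_1h=-\alpha$ and $A_1k_S=-\beta$. Therefore

$$A_1F_0=\frac\alpha2-\frac{2\beta}{i\omega},\qquad A_1G_0=\frac{i\omega\alpha}2+\beta.$$

Let $\hat W(r_1)$ be the $m$th Fourier coefficient of $W(r_1\cos\theta_1)$. It is real and equals the $(-m)$th coefficient. In the core, the coefficients of $\psi$ of order $\pm(m+3)$ equal $(r/2)^{m+3}$. Also $y_1W'=r_1\partial_{r_1}W$ and $v_1W'=\partial_{\theta_1}W$.

Among the modes (7.12), only $(l_1,l_2)=(m,0)$ and $(0,m)$ occur, and they contribute equally. Hence $\mathbb E_0[(A_1G_0)\mathcal PA_1F_0]=-i\Gamma$, where

$$
\Gamma=2\,\mathbb E_0\big[\mathbf 1_{\rm core}(r/2)^{2m+6}\big]\;\mathbb E_0\Big[\Big(\frac{2m\hat W}{\omega}-\frac{r_1\hat W'}2\Big)\Big(\frac{\omega r_1\hat W'}2-m\hat W\Big)\Big].
$$

For $W(y)=y^m$ we have $\hat W=(r_1/2)^m$ and $r_1\hat W'=m\hat W$. The last integrand is then

$$m^2\Big(\frac2\omega-\frac12\Big)\Big(\frac\omega2-1\Big)\hat W^2,$$

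which is positive because $2<\sqrt6<4$. By dominated convergence, $\Gamma>0$ also for $W(y)=y^m\zeta(|y|/M)$ with $M$ large. Fix this $W$.

*Step 5: conclusion.* The limit in (7.14) is $-i(\omega\mu-\Gamma/\mu)$. It has a simple zero at $\mu=\sqrt{\Gamma/\omega}>0$. By Hurwitz's theorem, $\mathcal D_{\delta,0}$ has a root with positive real part for small $\delta$. Fix such a $\delta$.

As $\gamma\to0$, we have $L^*\to-A_\delta$ on the common core $C_c^\infty$. By the Trotter-Kato theorem [5, Section III.4], the resolvents converge strongly for $\operatorname{Re}\lambda>0$. Thus $\mathcal D_{\delta,\gamma}\to\mathcal D_{\delta,0}$ locally uniformly there. A second application of Hurwitz's theorem gives a nearby root for all sufficiently small $\gamma$. ∎
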